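\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,natbib,hyperref}
\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dind}{\mathcal{D}_{\mathrm{ind}}}
\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks

\title{Instance-Optimal Online Change Point Detection\\ under a Sub-Gaussian Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
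\maketitle

\begin{abstract}
We study online detection of a change in mean when the noise distribution may vary over time, only a sub-Gaussian bound $\sigma$ is known, and the probability of ever raising a false alarm must not exceed $\alpha$. Yu, Madrid Padilla, Wang and Rinaldo detect a jump of size $\kappa$ after time $\Delta$ with a delay of order $\sigma^2\kappa^{-2}\log(\Delta/\alpha)$. We show that $\log\Delta$ and $\log(1/\alpha)$ carry different optimal coefficients, and that the first is set by the actual noise and not by $\sigma$. We give one procedure, valid for all sub-Gaussian martingale noise, with two guarantees. In finite samples, its delay adapts to the unknown noise variance and is minimax optimal up to an iterated logarithm. For a change from a law $P$ to a law $Q$, both unknown, its delay is asymptotically
\[
\frac{\log\Delta}{\KL(Q\|P)}+\frac{\log(1/\alpha)}{\inf_R\KL(Q\|R)},
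\]
where $R$ ranges over the $\sigma$-sub-Gaussian laws with the same mean as $P$. A matching lower bound shows that both coefficients are exact.
\end{abstract}

\section{Introduction}\label{sec-intro}

We consider a stream of univariate observations whose mean changes once, at an unknown time and by an unknown amount. The change is to be declared as soon as possible, subject to a bound on the probability of a false alarm. All that is known about the noise is a sub-Gaussian bound $\sigma$. The noise distribution is otherwise free to vary, and such variation must not set off an alarm. Since $\sigma$ has to cover every contingency, it may be much larger than the noise level in the stream at hand. Our aim is to determine how much delay this caution really costs.

To fix the model, let
\[
\cG=\Big\{R:\ \int e^{\lambda y}\,dR(y)\le e^{\lambda^2\sigma^2/2}\ \text{ for all }\lambda\in\mathbb{R}\Big\}.
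\]
Every probability law in $\cG$ has mean zero and variance at most $\sigma^2$. Let $\cF_t$ be the $\sigma$-field generated by the first $t$ observations.

\begin{assumption}\label{as-1}
The observations are $X_i=f_i+\varepsilon_i$, $i\ge1$, where the $f_i$ are unknown constants and the conditional law of $\varepsilon_i$ given $\cF_{i-1}$ belongs to $\cG$ almost surely.
\end{assumption}

\begin{assumption}\label{as-2}
For some integer $\Delta\ge1$, we have $f_i=f_1$ for $i\le\Delta$ and $f_i=f_{\Delta+1}$ for $i>\Delta$, with $\kappa=|f_{\Delta+1}-f_1|>0$.
\end{assumption}

We write $\PP_\Delta$ for any law satisfying both assumptions. A \emph{null law}, written $\PP_\infty$, is one satisfying Assumption~\ref{as-1} with constant means. Let $\cD(\alpha)$ be the class of stopping times $T$ with $\PP_\infty(T<\infty)\le\alpha$ for every null law. Let $\Dind(\alpha)\supset\cD(\alpha)$ be the class for which this is required only when the observations are independent.

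\citet{yu} assume independent observations with Orlicz-$\psi_2$-norms at most $\sigma$. This implies Assumption~\ref{as-1} after multiplying $\sigma$ by an absolute constant. Their Theorem~1 gives a CUSUM procedure in $\Dind(\alpha)$ whose delay, with probability at least $1-\alpha$, is of order
\begin{equation}\label{eq-old}
\sigma^2\kappa^{-2}\log(\Delta/\alpha),\qquad\text{provided that}\qquad \Delta\kappa^2\sigma^{-2}\gtrsim\log(\Delta/\alpha).
\end{equation}
We improve this theorem as follows.

\begin{itemize}
\item We construct a procedure in $\cD(\alpha)$ that adapts to an unknown bound $v^2\le\sigma^2$ on the noise variance (Theorem~\ref{thm-main}). When $\kappa\le v$, its delay is of order
\begin{equation}\label{eq-new}
\frac{v^2}{\kappa^2}\log\Big(\frac{\Delta\kappa^2}{v^2}\Big)+\Big\{\frac{v^2}{\kappa^2}+\frac{\sigma}{\kappa}\log^{1/2}\Big(\frac{e\sigma}{\kappa}\Big)\Big\}\ell,
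\end{equation}
where $\ell$ is of the order of $\log(1/\alpha)$ plus an iterated logarithm. It suffices that $\Delta$ exceed a multiple of the second term. Thus $\sigma$ disappears from the term that grows with $\Delta$, and enters the other term almost linearly instead of quadratically.

\item Suppose that the observations are independent, and that $X_i-f_1$ has law $P$ up to time $\Delta$ and law $Q$ afterwards. Put
\[
I=\KL(Q\|P),\qquad I_*=\inf_{R\in\cG}\KL(Q\|R).
\]
Without knowing $P$ or $Q$, the same procedure has first-order delay (Theorem~\ref{thm-sharp})
\begin{equation}\label{eq-dstar}
d^*(\Delta,\alpha)=\frac{\log\Delta}{I}+\frac{\log(1/\alpha)}{I_*}.
\end{equation}

\item Both results are matched by lower bounds. The rate \eqref{eq-new} and the condition on $\Delta$ are optimal over $\Dind(\alpha)$, apart from the iterated logarithm (Proposition~\ref{prop-lb}). The delay \eqref{eq-dstar} is first-order optimal over $\cD(\alpha)$ for every $(P,Q)$ with $I<\infty$. Over $\Dind(\alpha)$ it is first-order optimal for fixed $\alpha$, and always within a factor of two (Theorem~\ref{thm-lb}).

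\item A procedure that spends its false alarm probability on a schedule fixed in advance cannot do better than $\log(\Delta/\alpha)/I_*$ (Theorem~\ref{thm-lb}). This can exceed \eqref{eq-dstar} by an arbitrarily large factor.
\end{itemize}

Section~\ref{sec-lit} reviews earlier work. Section~\ref{sec-upper} contains the procedure and its guarantees, Section~\ref{sec-lower} the lower bounds, and Section~\ref{sec-disc} the questions left open. Proofs are in the Appendices.

\subsection{Relevant literature}\label{sec-lit}

The classical theory, from \citet{page} to \citet{lorden} and \citet{lai}, mostly treats a known pre-change law and identifies $1/\KL(Q\|P)$ as the optimal delay constant. Open-ended monitoring with a controlled false alarm probability was developed by \citet{chu}. Finite-sample guarantees with both means unknown are due to \citet{maillard} and \citet{yu}.

The rate \eqref{eq-old} has since been attained with logarithmic update and storage costs by \citet{moen}. \citet{twin} obtain logarithmic delays with an asymptotically calibrated level, using a training sample and stationary noise. \citet{tang} treat heavy tails and contamination, with a moment bound as an input. The dependence on $\kappa/v$ in our first term agrees with their rates, but we do not need to know $v$. \citet{huang} prove that a logarithm of the horizon is unavoidable, even for known laws. For offline detection, \citet{verzelen} show that the signal-to-noise threshold is an iterated logarithm.

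Composite nonparametric null hypotheses are handled by the e-detectors of \citet{shin} and the confidence sequence methods of \citet{shekhar}. Infima of divergences such as $I_*$ are familiar from bandit problems \citep{honda}. They are dual to optimal betting rates \citep{larsson}, and they govern the optimal delay for bounded means under a run length constraint \citep{ram}.

The closest work is that of \citet{saha}, and there are three points of comparison. (i) For sub-Gaussian means, their Theorem~3.3 gives the first-order delay $2\sigma^2\kappa^{-2}\{\log(1/\alpha)+O(\log\Delta)\}$. (ii) For bounded means, their Theorem~4.2 gives $\log(\Delta/\alpha)$ divided by the analogue of $I_*$. In both results the worst case over the null class also multiplies $\log\Delta$. (iii) They reach the denominator $I$, as do \citet{bhatt}, when the null hypothesis is that the data are identically distributed. A change in the noise alone then counts as a change, so this is not the false alarm guarantee of \citet{yu}. We keep that guarantee and still obtain the denominator $I$ for $\log\Delta$. To our knowledge, neither the decomposition \eqref{eq-dstar} nor its lower bound has appeared before.

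Several of our ingredients are borrowed. The test functions follow the influence functions of \citet{catoni} and the betting martingales of \citet{wsr}. Two detectors in succession are used by \citet{chen} to separate a change of interest from a confusing one, when all laws are known. Saving error probability by skipping unpromising tests is an idea from online multiple testing \citep{tian}. The lower bounds start from the change of measure of \citet{lai}.

\section{Detection delay and type I error controls}\label{sec-upper}

Our procedure runs many \emph{screens}, each tuned to one guess about the noise and the jump. A screen fires at most once and cannot raise an alarm. When it fires, it starts a test on fresh data, and that test is valid under every null law. A wrong guess therefore wastes only its own share of $\alpha$. A correct guess stays silent until the change, so its share is still intact however late the change comes.

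Put $w(a)=2a\log^2(ea)$. Comparison with an integral gives $\sum_{a\ge1}1/w(a)\le1$.

\begin{definition}\label{def-list}
A \emph{list} is a countable family of entries $(g_k,h_k,m_k,r_k,\pi_k)$. Here $g_k,h_k:\mathbb{R}\to\mathbb{R}$ are continuous, $m_k$ and $r_k$ are positive integers, the weights $\pi_k>0$ sum to at most one, and
\begin{equation}\label{eq-valid}
\sup_{R\in\cG}\int e^{h_k}\,dR\le1 .
\end{equation}
With $x_k=\log\{2/(\alpha\pi_k)\}$ and $\inf\emptyset=\infty$, define
\begin{align*}
\cC_t&=\Big\{\mu\in\mathbb{R}:\ \sum_{i=1}^n h_k(X_i-\mu)\le x_k\ \text{ for all $k$ and all $n\le t$}\Big\},\\
M_{s,t}(\phi)&=\inf_{\mu\in\cC_t}\sum_{i=s+1}^t\phi(X_i-\mu).
\end{align*}
\end{definition}

The sets $\cC_t$ decrease with $t$ and serve as confidence sets for the initial mean. No integrability condition is placed on the screening functions $g_k$. For continuous $\phi$, the set $\{M_{s,t}(\phi)<b\}$ is the projection of a $\sigma$-compact subset of $\mathbb{R}^{t+1}$, so the statistic is $\cF_t$-measurable.

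\begin{algorithm}[!ht]
\begin{algorithmic}
\INPUT $\{X_t\}_{t\ge1}$, $\alpha\in(0,1)$, a list.
\State $S_k\leftarrow\infty$ for every $k$
\For{$t=1,2,\ldots$}
\If{$S_k<t$ and $M_{S_k,t}(h_k)>x_k$ for some $k$}
\State \Return $\widehat t=t$
\EndIf
\For{every $k$ with $S_k=\infty$}
\If{$M_{am_k,t}(g_k)>r_k+\log w(a)$ for some integer $1\le a<t/m_k$}
\State $S_k\leftarrow t$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\caption{Online change point detection by screening and confirmation.}\label{alg}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg}}\label{sec-analysis}

Two quantities govern the finite-sample behaviour:
\[
J(\delta,u)=\log\Big(1+\frac{\delta^2}{u^2}\Big)+\frac{\delta^2}{\sigma^2},\qquad
N(\delta,u)=\frac{u^2}{\delta^2}+\frac{\sigma}{\delta}\log^{1/2}\Big(1+\frac{\sigma^2}{\delta^2}\Big).
\]
For a jump $\delta$ and noise variance $u^2$, the first is the rate at which a screen gathers evidence. The second is the number of observations that the confirmation needs per unit of evidence.

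\begin{definition}[Basic list]\label{def-basic}
For integers $j_1\ge0$, $j_2\in\mathbb{Z}$ and $r\ge1$, let $u=2^{-j_1}\sigma$, $\delta=2^{j_2}\sigma$ and
\begin{align*}
g(y)&=\frac12\arsinh\Big\{\frac{\delta(y-\delta)}{u(u^2+\delta^2)^{1/2}}\Big\}+\frac{\delta(y-\delta)}{2\sigma^2},\\
h(y)&=\begin{cases}\log\max\Big\{1+\dfrac{y-\delta}{4\delta N(\delta,u)},\ \dfrac12\Big\},&\delta\le\sigma/2,\\[2mm] \delta(y-\delta)/\sigma^2,&\delta\ge\sigma.\end{cases}
\end{align*}
Let $m=\lceil1/J(\delta,u)\rceil$ and $\pi=\{8w(j_1+1)w(|j_2|+1)w(r)\}^{-1}$. The \emph{basic list} consists of all entries $(g,h,m,r,\pi)$ together with their mirror images $(g(-\,\cdot),h(-\,\cdot),m,r,\pi)$.
\end{definition}

These weights sum to at most $1/2$, and \eqref{eq-valid} is verified in Lemma~\ref{lem-mgf}. The basic list depends only on $\sigma$. Our signal-to-noise condition is the following.

\begin{assumption}\label{as-snr}
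For some $v\in(0,\sigma]$ and $\beta\in(0,1)$, we have $\EE(\varepsilon_i^2\mid\cF_{i-1})\le v^2$ for all $i$, and
\[
\Delta\ge C_{\mathrm{SNR}}\,N(\kappa,v)\,\ell,\qquad\text{where}\quad \ell=\log\Big\{\frac{2+\log(\sigma/v)+|\log(\sigma/\kappa)|}{\alpha\beta}\Big\}
\]
and $C_{\mathrm{SNR}}$ is a large enough absolute constant.
\end{assumption}

The variance bound always holds with $v=\sigma$. Neither $v$ nor $\beta$ is an input to the algorithm.

\begin{theorem}\label{thm-main}
Let Assumption~\ref{as-1} hold, and let $\widehat t$ be the output of Algorithm~\ref{alg} for any list containing the basic list. Then $\PP_\infty(\widehat t<\infty)\le\alpha$, and under Assumption~\ref{as-2}, $\PP_\Delta(\widehat t\le\Delta)\le\alpha$. If Assumption~\ref{as-snr} also holds, then
\begin{equation}\label{eq-main}
\PP_\Delta\bigg[\Delta<\widehat t\le\Delta+2+C_d\Big\{\frac{\log(1+\Delta J)}{J}+N\ell\Big\}\bigg]\ge1-\alpha-\beta,
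\end{equation}
where $J=J(\kappa,v)$, $N=N(\kappa,v)$ and $C_d$ is an absolute constant.
\end{theorem}

Running the algorithm at level $\alpha/2$ and taking $\beta=\alpha/2$ gives the probability $1-\alpha$ of \citet{yu}. For $\kappa\le v$ we have $J\asymp\kappa^2/v^2$, which yields \eqref{eq-new}. The gain over \eqref{eq-old} can be polynomial. If $v\asymp\kappa\ll\sigma$, the delay $(\sigma/\kappa)^2\log(\Delta/\alpha)$ becomes
\[
\log\Delta+(\sigma/\kappa)\log^{1/2}(\sigma/\kappa)\,\ell .
\]

\begin{remark}[The worst case]
Theorem~\ref{thm-main} improves \eqref{eq-old} even when $v=\sigma$. Write $\rho=\Delta\kappa^2/\sigma^2$. If $\rho\ge1$, then $2|\log(\sigma/\kappa)|\le\log\Delta+\log\rho$. Since $1/J\asymp N\asymp\sigma^2/\kappa^2$, the delay is of order
\[
1+\frac{\sigma^2}{\kappa^2}\log\Big\{\frac{\rho\log(e^2\Delta)}{\alpha}\Big\},\qquad\text{provided that}\qquad \rho\gtrsim\log\Big\{\frac{\log(e^2\Delta)}{\alpha}\Big\}.
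\]
\citet[Section~2.1]{yu} conjectured that every procedure needs $\rho\gtrsim\log(\Delta/\alpha)$. The display shows that $\log\Delta$ can be replaced by $\log\log\Delta$.
\end{remark}

\subsection{A variation of Algorithm~\ref{alg} with exact constants}\label{sec-sharp}

A longer list lets the procedure exploit the whole shape of the noise. Let $\cH$ be the countable set of continuous piecewise linear functions that have finitely many knots, have rational knots and rational values at them, and are constant beyond the outer knots. For a bounded continuous function $\phi$, put
\[
\psi(\phi)=\log\sup_{R\in\cG}\int e^{\phi}\,dR .
\]
The \emph{full list} is the basic list together with the entries $(g,\phi-\psi(\phi),1,r,\pi)$ for all $g,\phi\in\cH$ and all integers $r\ge1$. The new entries receive any fixed positive weights with sum at most $1/2$. Theorem~\ref{thm-main} applies to the full list.

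\begin{assumption}\label{as-iid}
In addition to Assumptions~\ref{as-1} and \ref{as-2}, the observations are independent, and $X_i-f_1$ has law $P$ for $i\le\Delta$ and law $Q$ for $i>\Delta$. The laws $P$, $Q$ and the bound $\sigma$ do not vary with $\Delta$, and $I=\KL(Q\|P)<\infty$.
\end{assumption}

This assumption describes only the stream on which the delay is evaluated. False alarms remain controlled under every null law.

\begin{theorem}\label{thm-sharp}
Let $\widehat t\in\cD(\alpha)$ be the output of Algorithm~\ref{alg} for the full list, and let Assumption~\ref{as-iid} hold. Let $\Delta\to\infty$, with $\alpha$ fixed or varying so that $\log(1/\alpha)=o(\Delta)$. Then, for every $\epsilon>0$,
\[
\PP_\Delta\bigg[\Delta<\widehat t\le\Delta+(1+\epsilon)\Big\{\frac{\log\Delta}{I}+\frac{\log(1/\alpha)}{I_*}\Big\}\bigg]\ge1-\alpha-o(1).
\]
\end{theorem}

For $R\in\cG$ and any $\lambda$, we have $\KL(Q\|R)\ge\lambda\int y\,dQ-\lambda^2\sigma^2/2$. Since $P\in\cG$, it follows that
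\[
I\ge I_*\ge\kappa^2/(2\sigma^2).
\]
Hence $d^*\le2\sigma^2\kappa^{-2}\log(\Delta/\alpha)$, with equality for $\mathcal N(0,\sigma^2)$ noise. For fixed $\alpha$ and $\mathcal N(0,v^2)$ noise, $d^*\sim2v^2\kappa^{-2}\log\Delta$, however conservative $\sigma$ is.

\subsection{Practical and computational issues}

Deleting entries from a list never harms the false alarm guarantee. For given $(v,\kappa,\beta)$, the proof of \eqref{eq-main} uses only one entry and its mirror image. So $O(\log^2A)$ entries suffice to cover $\sigma/A\le v\le\sigma$ and $\sigma/A\le\kappa\le A\sigma$ at one value of $\beta$, for any $A\ge2$. The basic functions are monotone, so with these entries $\cC_t$ is an interval and each infimum is evaluated at an end point. The full list is a device for establishing what is achievable. We make no claim about its computational cost, or about the speed of convergence in Theorem~\ref{thm-sharp}.

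\section{Optimality}\label{sec-lower}

\subsection{A finite-sample lower bound on the detection delay}

The next result uses only independent observations. It applies even to procedures that are told $v$ and $\kappa$, as long as they control false alarms under the bound $\sigma$.

\begin{proposition}\label{prop-lb}
Let $\alpha\le1/16$, $T\in\Dind(\alpha)$, $v\in(0,\sigma]$ and $\kappa>0$, and write $J=J(\kappa,v)$ and $N=N(\kappa,v)$. Consider the laws $\PP_\Delta$ with jump $\kappa$ and independent noise of variance at most $v^2$.
\begin{enumerate}
\item[(a)] For every integer $n\ge1$, there is such a law with $\Delta\le n$ and
\[
\PP_\Delta\bigg[\Delta<T\le\Delta+\frac1{64}\Big\{\frac{\log(1+nJ)}{J}+N\log(1/\alpha)\Big\}\bigg]\le\frac12 .
\]
\item[(b)] For every $\Delta\le N\log(1/\alpha)/32$, there is such a law with $\PP_\Delta(T<\infty)\le1/2$.
\end{enumerate}
\end{proposition}

Thus, for $\beta=\alpha$, both \eqref{eq-main} and Assumption~\ref{as-snr} are optimal up to constants whenever $1/\alpha\ge2+\log(\sigma/v)+|\log(\sigma/\kappa)|$. In general, the only gap is the iterated logarithm in $\ell$.

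The dependence of $N$ on $\sigma$ has a simple source. A law in $\cG$ can put mass $1-p$ at $\kappa\ll\sigma$, with $p\asymp(\kappa/\sigma)\log^{-1/2}(\sigma/\kappa)$. With probability $\alpha$, it then imitates a noiseless jump for about $p^{-1}\log(1/\alpha)$ steps.

\subsection{Optimality of the constants}

Call $T$ \emph{scheduled at level $\alpha$} if there are numbers $a_t$, with $\sum_ta_t\le\alpha$, such that $\PP_\infty(T=t)\le a_t$ for every $t$ and every null law with independent observations. Any procedure justified by a union bound over time is of this kind, including that of \citet{yu}.

\begin{theorem}\label{thm-lb}
Let Assumption~\ref{as-iid} hold, with $f_1$ fixed. Let $\epsilon\in(0,1)$, and let $\alpha=\alpha_n\in(0,1)$ be arbitrary. Suppose that the stopping times $T_n$ and the numbers $D_n$ satisfy one of the following:
\begin{enumerate}
\item[(a)] $T_n\in\cD(\alpha)$ and $D_n=\log(n)/I+\log(1/\alpha)/I_*$;
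\item[(b)] $T_n\in\Dind(\alpha)$ and $D_n=\max\{\log(n/\alpha)/I,\ \log(1/\alpha)/I_*\}$;
\item[(c)] $T_n$ is scheduled at level $\alpha$ and $D_n=\log(n/\alpha)/I_*$.
\end{enumerate}
Then, as $n\to\infty$,
\[
\frac1n\sum_{\Delta=1}^n\PP_\Delta\{\Delta<T_n\le\Delta+(1-\epsilon)D_n\}\to0 .
\]
\end{theorem}

The procedures $T_n$ may depend on $P$ and $Q$. By (a), no procedure in $\cD(\alpha)$ improves on Theorem~\ref{thm-sharp} to first order, except at a vanishing fraction of change times. The reason that the two terms add is as follows. Among $n$ draws from $P$, some run of length about $\log(n)/I$ resembles $Q$ by chance. A null law can wait for such a run and then switch to the member of $\cG$ closest to $Q$. With probability about $\alpha$, the resemblance lasts for another $\log(1/\alpha)/I_*$ steps.

This null law depends on the past, and part (b) is what we can prove under independence. There $D_n\ge d^*(n,\alpha)/2$. Moreover $D_n\sim d^*(n,\alpha)$ if $\log(1/\alpha)/\log n$ tends to zero or to infinity, and in particular if $\alpha$ is fixed.

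Part (c) shows that error probability must be allocated in a data-dependent way. For example, with $\mathcal N(0,v^2)$ noise and $v^2\le\sigma^2/2$, we have
\begin{equation}\label{eq-example}
I=\kappa^2/(2v^2),\qquad I_*\le2\kappa^2/\sigma^2+\log2;
\end{equation}
see the comment after Lemma~\ref{lem-laws}. The loss $I/I_*$ of a scheduled procedure at fixed $\alpha$ is therefore unbounded as $v\to0$.

\section{Discussion}\label{sec-disc}

The factor $\log(\Delta/\alpha)$ in \eqref{eq-old} combines two costs. One is the cost of not knowing when the change occurs, and it is set by the noise actually present. The other is the cost of certifying that the mean has moved, and only this one depends on the class of null laws.

Two questions remain open. We have not determined the exact constant over $\Dind(\alpha)$ when $\log(1/\alpha)\asymp\log\Delta$ and $I_*<I$; Theorems~\ref{thm-sharp} and \ref{thm-lb} locate it within a factor of two. Nor have we determined how much of the iterated logarithm in $\ell$ is the necessary price of adapting to $v$ and $\kappa$.

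\appendix

\section{Concentration inequalities}

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $e^x$ with probability at most $e^{-x}$. We also use the following consequence of Markov's inequality. If $Z_i$ is adapted and $\EE(e^{-Z_i}\mid\cF_{i-1})\le e^{-\gamma}$ for $n<i\le n+d$, then
\begin{equation}\label{eq-chernoff}
\PP\Big(\sum_{i=n+1}^{n+d}Z_i\le x\ \Big|\ \cF_n\Big)\le e^{x-\gamma d}.
\end{equation}

\begin{lemma}\label{lem-mgf}
Let $g,h,\delta,u$ be as in Definition~\ref{def-basic}, and let $\varepsilon$ have a law in $\cG$. Then $g$ and $h$ are nondecreasing and $\EE e^{h(\varepsilon)}\le1$. If also $\EE\varepsilon^2\le u^2$, then
\[
\EE e^{g(\varepsilon)}\le e^{-J(\delta,u)/4},\qquad \EE e^{-g(\varepsilon+2\delta)}\le e^{-J(\delta,u)/4},\qquad \EE e^{-h(\varepsilon+2\delta)}\le e^{-1/\{8N(\delta,u)\}}.
\]
The same bounds hold with $-\varepsilon$ in place of $\varepsilon$.
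\end{lemma}

\begin{proof}
Monotonicity is clear, and the hypotheses are invariant under $\varepsilon\mapsto-\varepsilon$. Write $N=N(\delta,u)$. The definition of $\cG$ gives
\begin{equation}\label{eq-linear}
\EE\exp\{\delta(\pm\varepsilon-\delta)/\sigma^2\}\le\exp\{-\delta^2/(2\sigma^2)\}.
\end{equation}

Step 1: the function $g$. Let $\theta=\delta/\{u(u^2+\delta^2)^{1/2}\}$. Since $e^{\arsinh z}=z+(1+z^2)^{1/2}$, Jensen's inequality gives
\[
\EE e^{\arsinh\{\theta(\varepsilon-\delta)\}}\le-\theta\delta+\{1+\theta^2(u^2+\delta^2)\}^{1/2}=(1+\delta^2/u^2)^{-1/2}.
\]
Combining this with \eqref{eq-linear} by the Cauchy--Schwarz inequality proves the first bound on $g$. The second follows from the identity $-g(y+2\delta)=g(-y)$.

Step 2: the function $h$ when $\delta\ge\sigma$. Since $\log(1+y)\ge y\log2$ on $[0,1]$, we have $N\ge(\log2)^{1/2}\sigma^2/\delta^2$. Hence $\delta^2/(2\sigma^2)\ge1/(8N)$, and both claims follow from \eqref{eq-linear}.

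Step 3: the function $h$ when $\delta\le\sigma/2$. Now $N\ge u^2/\delta^2+1$. Put $\lambda=1/(4\delta N)$ and $b=1/(2\lambda)-\delta$. Then
\[
b=(2N-1)\delta\ge N\delta\ge\sigma\log^{1/2}(1+\sigma^2/\delta^2)\ge\sigma .
\]
The sub-Gaussian tail bound yields
\[
\EE(-\varepsilon-b)_+\le\int_b^\infty e^{-y^2/(2\sigma^2)}\,dy\le\frac{\sigma^2}{b}e^{-b^2/(2\sigma^2)}\le\sigma(1+\sigma^2/\delta^2)^{-1/2}\le\delta .
\]
As $e^{h(y)}=1+\lambda(y-\delta)+\lambda(-y-b)_+$, we obtain $\EE e^{h(\varepsilon)}\le1$ without using the variance bound.

For every real $z$, we have $1/\max\{1+z,1/2\}\le1-z+2z^2$. Indeed, for $z\ge-1/2$ the left side equals $1-z+z^2/(1+z)$, and for $z<-1/2$ the right side exceeds $2$. Taking $z=\lambda(\varepsilon+\delta)$ gives
\[
\EE e^{-h(\varepsilon+2\delta)}\le1-\frac1{4N}+\frac{u^2/\delta^2+1}{8N^2}\le1-\frac1{8N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-width}
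Let Assumptions~\ref{as-1} and \ref{as-2} hold. Suppose that the list contains a basic entry $k$, with parameters $(\delta,u)$, and its mirror image. If $\EE(\varepsilon_i^2\mid\cF_{i-1})\le u^2$ for all $i$, then
\[
\PP_\Delta\big(\cC_\Delta\not\subset[f_1-2\delta,f_1+2\delta]\big)\le2\exp\Big\{x_k-\frac{\Delta}{8N(\delta,u)}\Big\}.
\]
\end{lemma}

\begin{proof}
If $\cC_\Delta$ contains some $\mu<f_1-2\delta$, then by monotonicity
\[
\sum_{i\le\Delta}h(\varepsilon_i+2\delta)\le\sum_{i\le\Delta}h(X_i-\mu)\le x_k.
\]
If it contains some $\mu>f_1+2\delta$, the mirror entry gives $\sum_{i\le\Delta}h(-\varepsilon_i+2\delta)\le x_k$. Apply Lemma~\ref{lem-mgf} and \eqref{eq-chernoff} to each event.
\end{proof}

For $\eta>0$, write $\phi^\eta(y)=\inf_{|z|\le\eta}\phi(y+z)$. In the analysis we let the screens keep running after an alarm, which does not alter $\widehat t$.

\begin{lemma}\label{lem-master}
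Let Assumption~\ref{as-1} hold. For any list, $\PP_\infty(\widehat t<\infty)\le\alpha$ and $\PP_\Delta(\widehat t\le\Delta)\le\alpha$.

Under Assumption~\ref{as-2}, suppose further that an entry $k$ satisfies $\EE(e^{g_k(\varepsilon_i)}\mid\cF_{i-1})\le1$ for all $i\le\Delta$. Let $a=\lceil\Delta/m_k\rceil$ and $s=am_k$. Let $\eta>0$, integers $d_1,d_2\ge1$ and numbers $p_0,p_1,p_2$ satisfy
\begin{align*}
\PP_\Delta\big(\cC_\Delta\not\subset[f_1-\eta,f_1+\eta]\big)&\le p_0,\\
\PP_\Delta\Big\{\sum_{i=s+1}^{s+d_1}g_k^\eta(X_i-f_1)\le r_k+\log w(a)\Big\}&\le p_1,\\
\PP_\Delta\Big\{\sum_{i=n+1}^{n+d_2}h_k^\eta(X_i-f_1)\le x_k\ \Big|\ \cF_n\Big\}&\le p_2\quad\text{for all }n>\Delta .
\end{align*}
Then
\[
\PP_\Delta(\Delta<\widehat t\le\Delta+m_k-1+d_1+d_2)\ge1-\alpha-e^{-r_k}-p_0-p_1-p_2 .
\]
\end{lemma}

\begin{proof}
Step 1: false alarms. Each $S_l$ is a stopping time, so $\{S_l<i\}\in\cF_{i-1}$. By \eqref{eq-valid}, both
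\[
\exp\Big\{\sum_{i\le n}h_l(\varepsilon_i)\Big\}\qquad\text{and}\qquad\exp\Big\{\sum_{S_l<i\le n}h_l(\varepsilon_i)\Big\}
\]
are supermartingales in $n$. Let $\mathcal B$ be the event that, for every $l$, neither ever exceeds $e^{x_l}$. By Ville's inequality, its complement has probability at most $2\sum_le^{-x_l}\le\alpha$.

For $t\le\Delta$, where $\Delta=\infty$ is allowed, we have $X_t-f_1=\varepsilon_t$. On $\mathcal B$, therefore, $f_1\in\cC_t$, and $M_{S_l,t}(h_l)\le x_l$ whenever $S_l<t$. No alarm occurs at such $t$, which proves the first two claims.

Step 2: screen $k$ does not fire early. On $\mathcal B\cap\{S_k\le\Delta\}$, there are $a'\ge1$ and $t\le\Delta$ with
\[
\sum_{i=a'm_k+1}^tg_k(\varepsilon_i)>r_k+\log w(a').
\]
By Ville's inequality for each $a'$, this has probability at most $\sum_{a'}e^{-r_k}/w(a')\le e^{-r_k}$.

Step 3: detection. Suppose that $\cC_\Delta\subset[f_1-\eta,f_1+\eta]$. The sets $\cC_t$ decrease, so
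\[
M_{n,t}(\phi)\ge\sum_{i=n+1}^t\phi^\eta(X_i-f_1)\qquad\text{for all }t>n\ge\Delta.
\]
Outside an event of probability at most $p_1$, this gives $S_k\le s+d_1$. Next, decomposing over the values of $S_k$,
\[
\PP_\Delta\Big\{\Delta<S_k<\infty,\ \sum_{i=S_k+1}^{S_k+d_2}h_k^\eta(X_i-f_1)\le x_k\Big\}\le p_2 .
\]
Outside all the exceptional events, $\Delta<\widehat t\le S_k+d_2\le s+d_1+d_2$. Finally, $s\le\Delta+m_k-1$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The false alarm bounds are in Lemma~\ref{lem-master}. Below, $C$ denotes absolute constants.

Step 1: the entry. The basic list is closed under mirroring, so we may assume $f_{\Delta+1}=f_1+\kappa$. Let $k$ be the unmirrored basic entry with
\[
v\le u<2v,\qquad\kappa/8<\delta\le\kappa/4,\qquad r=\lceil\log(5/\beta)\rceil .
\]
Then $j_1\le\log_2(\sigma/v)$ and $|j_2|\le3+|\log_2(\sigma/\kappa)|$, so $x_k+r\le C\ell$. Write $J'=J(\delta,u)$ and $N'=N(\delta,u)$. Concavity of the logarithm gives
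\[
J/256\le J'\le J,\qquad N'\le256N .
\]
We also have $NJ\ge1/2$, by the following three cases.
\begin{itemize}
\item If $\kappa\le v$, then $J\ge(\log2)\kappa^2/v^2$ and $N\ge v^2/\kappa^2$.
\item If $v<\kappa\le\sigma$, then $J\ge\log2$ and $N\ge(\log2)^{1/2}$.
\item If $\kappa>\sigma$, then $J\ge\kappa^2/\sigma^2$ and $N\ge(\log2)^{1/2}\sigma^2/\kappa^2$.
\end{itemize}

Step 2: the error probabilities. By Lemma~\ref{lem-mgf}, entry $k$ satisfies the hypothesis of Lemma~\ref{lem-master}. Apply the latter with $\eta=2\delta$ and
\[
d_1=\lceil4\{2r+\log w(a)\}/J'\rceil,\qquad d_2=\lceil8N'(x_k+r)\rceil .
\]
For large enough $C_{\mathrm{SNR}}$, Assumption~\ref{as-snr} gives $\Delta\ge8N'(x_k+r)$. By Lemma~\ref{lem-width}, we may take $p_0=2e^{-r}$.

For $i>\Delta$, we have $X_i-f_1-\eta\ge\varepsilon_i+2\delta$. Hence $g^\eta(X_i-f_1)\ge g(\varepsilon_i+2\delta)$, and likewise for $h$. By Lemma~\ref{lem-mgf} and \eqref{eq-chernoff}, we may take $p_1=p_2=e^{-r}$. The total error probability is at most $\alpha+5e^{-r}\le\alpha+\beta$.

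Step 3: the delay. We have $m_k-1\le1/J'$ and $a\le1+\Delta J$. Thus $\log w(a)\le C\{1+\log(1+\Delta J)\}$, and
\[
m_k-1+d_1+d_2\le2+C\,\frac{\log(1+\Delta J)+\ell}{J}+CN\ell .
\]
Since $1/J\le2N$, this proves \eqref{eq-main}.
\end{proof}

The next lemma is a standard duality, which we prove in the form needed.

\begin{lemma}\label{lem-dual}
Let $\mathcal R$ be a nonempty, convex and weakly compact set of laws on $\mathbb{R}$. For any law $Q$, the infimum of $\KL(Q\|R)$ over $R\in\mathcal R$ is attained, and
\[
\inf_{R\in\mathcal R}\KL(Q\|R)\le\sup_{\phi\in\cH}\Big\{\int\phi\,dQ-\log\sup_{R\in\mathcal R}\int e^\phi\,dR\Big\}.
\]
\end{lemma}

\begin{proof}
The Donsker--Varadhan formula \citep[Lemma~1.4.3]{dupuis} states that $\KL(Q\|R)$ is the supremum of $\int\phi\,dQ-\log\int e^\phi\,dR$ over bounded continuous $\phi$. Optimizing over an additive constant shows that it is also the supremum of
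\[
F(\phi,R)=\int\phi\,dQ+1-\int e^\phi\,dR .
\]
In particular it is weakly lower semicontinuous in $R$, so the infimum is attained.

The function $F$ is concave and sup-norm continuous in $\phi$, and affine and weakly continuous in $R$. Since $\mathcal R$ is compact and convex, the minimax theorem of \citet{sion} gives $\inf_R\sup_\phi F=\sup_\phi\inf_RF$. Using $1-y\le-\log y$, we obtain the claim with $\phi$ ranging over bounded continuous functions.

Each such $\phi$ is the limit, uniformly on compact sets, of a uniformly bounded sequence in $\cH$. As $\mathcal R\cup\{Q\}$ is tight, the integrals converge along this sequence uniformly in $R$.
\end{proof}

The class $\cG$ is convex and tight. It is weakly closed, because $R\mapsto\int e^{\lambda y}\,dR$ is lower semicontinuous. So Lemma~\ref{lem-dual} applies to it, and we fix $R_*\in\cG$ with $\KL(Q\|R_*)=I_*$.

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
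Step 1: the entry. Put $c=1+\epsilon/2$. Apply Lemma~\ref{lem-dual} with $\mathcal R=\{P\}$, and subtract from the resulting $\phi$ a rational number slightly larger than $\log\int e^\phi\,dP$. This gives $g\in\cH$ with
\[
\int e^g\,dP\le1,\qquad\int g\,dQ>I/c.
\]
Applying the lemma with $\mathcal R=\cG$ gives $h=\phi-\psi(\phi)$, for some $\phi\in\cH$, with $\int h\,dQ>I_*/c$. Both functions are bounded and Lipschitz, so there is $\eta>0$ with
\begin{equation}\label{eq-drift}
\int g^\eta\,dQ>I/c,\qquad\int h^\eta\,dQ>I_*/c .
\end{equation}
Fix an integer $r\ge1$, and let $k$ be the entry of the full list with these $g$, $h$ and $r$. It has $m_k=1$, and it depends on neither $\Delta$ nor $\alpha$. In particular, $x_k=\log(1/\alpha)+O(1)$.

Step 2: the error probabilities. Apply Lemma~\ref{lem-master}, in which now $a=s=\Delta$, with
\[
d_1=\lceil c\log(\Delta)/I\rceil,\qquad d_2=\lceil c\log(1/\alpha)/I_*+\log^{1/2}\Delta\rceil .
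\]
Both tend to infinity, and
\[
\{r+\log w(\Delta)\}/d_1\le I/c+o(1),\qquad x_k/d_2\le I_*/c+o(1).
\]
By \eqref{eq-drift} and the law of large numbers, we may take $p_1,p_2\to0$. For $p_0$, use Lemma~\ref{lem-width} with a fixed basic entry having $u=\sigma$ and $2\delta\le\eta$. Since $\log(1/\alpha)=o(\Delta)$, we may take $p_0\to0$.

Step 3. For large $\Delta$, we have $d_1+d_2\le(1+\epsilon)d^*(\Delta,\alpha)$. The probability in the theorem is therefore at least $1-\alpha-e^{-r}-o(1)$. As $r$ is arbitrary, the result follows.
\end{proof}

For the lower bounds we need laws in $\cG$ with a large atom at $\kappa$. Put $N_0=(\sigma/\kappa)\log^{1/2}(1+\sigma^2/\kappa^2)$, and let $\mathsf D_y$ denote the point mass at $y$.

\begin{lemma}\label{lem-laws}
(a) If $0<q\le e^{-\kappa^2/\sigma^2}$, then $R_q=(1-q)\mathsf D_0+(q/2)(\mathsf D_\kappa+\mathsf D_{-\kappa})$ belongs to $\cG$.

(b) There is $R\in\cG$ with $\KL(\mathsf D_\kappa\|R)\le4/N_0$.
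\end{lemma}

\begin{proof}
(a) The odd moments vanish. Since $y^le^{-y}\le l!$, the moment of order $2l\ge2$ is $q\kappa^{2l}\le l!\,\sigma^{2l}\le(2l-1)!!\,\sigma^{2l}$. The moment generating function is thus at most that of $\mathcal N(0,\sigma^2)$.

(b) If $\kappa>\sigma/2$, take $R_q$ with $q=e^{-\kappa^2/\sigma^2}$. The divergence is $\kappa^2/\sigma^2+\log2\le4\kappa^2/\sigma^2\le4/N_0$.

If $\kappa\le\sigma/2$, put $p=1/N_0<1/2$. Let $R$ be the law of $\kappa(1-B/p)$, where $B$ is Bernoulli with mean $p$. Then $\KL(\mathsf D_\kappa\|R)=-\log(1-p)\le2p$, and it remains to check that $R\in\cG$. The inequality of \citet{kearns}, for which see also \citet{berend}, states that
\[
\log\EE e^{\lambda(B-p)}\le\frac{(1-2p)\lambda^2}{4\log\{(1-p)/p\}}\qquad\text{for all }\lambda\in\mathbb{R}.
\]
Since $-\log(1-p)\le2p\log2\le2p\log(1/p)$, the right side is at most $\lambda^2/\{4\log(1/p)\}$. With $y=\sigma^2/\kappa^2\ge4$, the law $R$ is therefore sub-Gaussian with variance factor
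\[
\frac{\kappa^2}{2p^2\log(1/p)}=\frac{\sigma^2\log(1+y)}{\log\{y\log(1+y)\}}\le\sigma^2,
\]
because $y\log(1+y)\ge1+y$ for $y\ge4$.
\end{proof}

To obtain \eqref{eq-example}, apply part (a) with $\sigma^2/2$ in place of $\sigma^2$, and convolve with $\mathcal N(0,v^2)$. The resulting law lies in $\cG$ and is at least $\frac12e^{-2\kappa^2/\sigma^2}Q$.

In the remaining proofs, $P^s\otimes Q^\infty$ denotes the law of independent observations of which the first $s$ have law $P$ and the rest have law $Q$.

\begin{proof}[Proof of Proposition~\ref{prop-lb}]
For any laws $\PP,\QQ$ and any event $A$, the data processing inequality gives
\begin{equation}\label{eq-dp}
\PP(A)\log\{1/\QQ(A)\}\le\KL(\PP\|\QQ)+\log2 .
\end{equation}

Step 1: the term $N\log(1/\alpha)$. If $v^2/\kappa^2\ge N/2$, take $P=R=\mathcal N(0,v^2)$ and $Q=\mathcal N(\kappa,v^2)$. Otherwise $N_0\ge N/2$, and we take $P=\mathsf D_0$, $Q=\mathsf D_\kappa$ and $R$ from Lemma~\ref{lem-laws}(b). In both cases, $\KL(Q\|R)\le8/N$.

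Let $d=\lfloor N\log(1/\alpha)/32\rfloor$. On $\cF_{\Delta+d}$, the divergence of $\PP_\Delta=P^\Delta\otimes Q^\infty$ from the null law $P^\Delta\otimes R^\infty$ is at most $\log(1/\alpha)/4$. Also $\log2\le\log(1/\alpha)/4$. So \eqref{eq-dp} gives $\PP_\Delta(T\le\Delta+d)\le1/2$, for every $\Delta$.

If $\Delta\le d$, the same calculation applies to $Q^\Delta\otimes P^\infty$, the null law $R^\Delta\otimes P^\infty$ and the event $\{T<\infty\}$. This proves (b).

Step 2: the term $\log(1+nJ)/J$. If $\kappa\le v$, take $P=\mathcal N(0,v^2)$ and $Q=\mathcal N(\kappa,v^2)$. If $\kappa>v$, take $P=R_q$ with $q=e^{-J}$, and $Q=\mathsf D_\kappa$. In the second case, $P\in\cG$ has variance $q\kappa^2\le v^2$, and $\KL(Q\|P)=J+\log2$. In both cases, $\KL(Q\|P)\le2J$.

Let $y=nJ$ and $d=\lfloor\log(1+y)/(32J)\rfloor$, and put $A_s=\{s<T\le s+d\}$. We claim that $\PP_\Delta(A_\Delta)\le1/2$ for some $\Delta\le n$, where $\PP_\Delta=P^\Delta\otimes Q^\infty$. This is trivial if $d=0$. Otherwise $\sum_sP^\infty(A_s)\le d\alpha$, so some $\Delta\le n$ satisfies
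\[
P^\infty(A_\Delta)\le\frac{d\alpha}{n}\le\frac{\log(1+y)}{16y}\le\frac1{16(1+y)^{1/2}} .
\]
By \eqref{eq-dp} on $\cF_{\Delta+d}$,
\[
\PP_\Delta(A_\Delta)\le\frac{\log(1+y)/16+\log2}{\log(1+y)/2+4\log2}\le\frac14 .
\]
Part (a) follows by using whichever of Steps 1 and 2 gives the longer delay.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lb}]
We may take $f_1=0$. Write $T=T_n$ and $\PP_s=P^s\otimes Q^\infty$. For $R\in\cG$, let $\QQ_s^R=P^s\otimes R^\infty$, which is a null law with independent observations. All $o(1)$ terms are uniform in $s$.

Step 1: change of measure. Let $R\in\{P,R_*\}$, let $y\to\infty$, and let $d\le1+(1-\epsilon)y/\KL(Q\|R)$ be a nonnegative integer. The strong law of large numbers gives
\begin{equation}\label{eq-slln}
\PP_s\Big\{\max_{0\le j\le d}\prod_{i=s+1}^{s+j}\frac{dQ}{dR}(X_i)>e^{(1-\epsilon/2)y}\Big\}=o(1).
\end{equation}
For the event $A_s=\{s<T\le s+d\}\in\cF_{s+d}$, it follows that
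\begin{equation}\label{eq-com}
\PP_s(A_s)\le e^{(1-\epsilon/2)y}\,\QQ_s^R(A_s)+o(1).
\end{equation}

Step 2: parts (b) and (c). Take $d=\lfloor(1-\epsilon)D_n\rfloor$. For (c), let $R=R_*$ and $y=\log(n/\alpha)$. Then
\[
\sum_s\QQ_s^R(A_s)\le d\sum_ta_t\le d\alpha.
\]
By \eqref{eq-com}, the average of $\PP_s(A_s)$ over $s\le n$ is at most $de^{-\epsilon y/2}+o(1)$. This tends to zero, since $d=O(y)$.

For (b), split the indices $n$ according to which term attains the maximum. For the first term, repeat the argument with $R=P$. Here $\QQ_s^P=P^\infty$ for all $s$, so again $\sum_s\QQ^P_s(A_s)\le d\alpha$. For the second term, $y=\log(1/\alpha)\ge I_*\log(n)/I$ tends to infinity. Then \eqref{eq-com} with $R=R_*$ gives $\PP_s(A_s)\le\alpha^{\epsilon/2}+o(1)$.

Step 3: the null laws for part (a). Passing to subsequences, we may assume that $\alpha$ is bounded away from zero or tends to zero. In the first case $D_n\sim\log(n/\alpha)/I$, and (b) with $\epsilon/2$ gives the claim. So let $\alpha\to0$, and put
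\[
d_1=\lceil(1-\epsilon)\log(n)/I\rceil,\qquad d_2=\lceil(1-\epsilon)\log(1/\alpha)/I_*\rceil,\qquad d=d_1+d_2 .
\]
Define $W_0=0$ and, for $s\ge1$,
\[
L_s=\prod_{i=s+1}^{s+d_1}\frac{dQ}{dP}(X_i),\qquad L_s'=\prod_{i=s+d_1+1}^{s+d}\frac{dQ}{dR_*}(X_i),\qquad W_s=L_1+\cdots+L_s .
\]
For $z>0$, let $\nu_z=d_1+\inf\{s\ge1:W_s\ge z\}$. This is a stopping time, because $W_s$ is $\cF_{s+d_1}$-measurable. Let $\QQ^{(z)}$ be the law under which $X_i$, given the past, has law $P$ if $i\le\nu_z$ and law $R_*$ otherwise. It satisfies Assumption~\ref{as-1} with all means zero, so $\QQ^{(z)}(T<\infty)\le\alpha$.

Step 4: averaging over $z$. The events $\{\nu_z=s+d_1\}=\{W_{s-1}<z\le W_s\}$ are disjoint. On the $s$th of them, $\QQ^{(z)}$ coincides with $\widetilde\QQ_s=P^{s+d_1}\otimes R_*^\infty$. Hence
\[
\alpha\ge\sum_{s=1}^n\widetilde\QQ_s(W_{s-1}<z\le W_s,\ T\le s+d).
\]
Put $B=\alpha^{-\epsilon/4}$ and integrate over $z\in(0,Bn]$. Since $W_s-W_{s-1}=L_s$,
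\[
Bn\alpha\ge\sum_{s=1}^n\int L_s\,\mathbf 1\{W_s\le Bn,\ T\le s+d\}\,d\widetilde\QQ_s .
\]
On $\cF_{s+d}$, the density of $\PP_s$ with respect to $\widetilde\QQ_s$ is $L_sL_s'$. Therefore
\begin{equation}\label{eq-key}
\frac1n\sum_{s=1}^n\PP_s\big(T\le s+d,\ W_s\le Bn,\ L_s'\le\alpha^{-(1-\epsilon/2)}\big)\le B\alpha^{\epsilon/2}=\alpha^{\epsilon/4}.
\end{equation}

Step 5: removing the two restrictions. By \eqref{eq-slln} with $R=R_*$, $y=\log(1/\alpha)$ and $d_2$ factors, $\PP_s(L_s'>\alpha^{-(1-\epsilon/2)})=o(1)$. Next let
\[
V_s=\max_{0\le j\le d_1}\prod_{i=s+1}^{s+j}\frac{dQ}{dP}(X_i).
\]
By \eqref{eq-slln} with $R=P$ and $y=\log n$, we have $d_1V_s\le d_1n^{1-\epsilon/2}\le n$ with $\PP_s$-probability $1-o(1)$.

For $s'\le s\le n$, split $L_{s'}$ into its factors with $i\le s$ and those with $i>s$. Under $\PP_s$, the first product has mean one and is independent of the post-change observations. The second is at most $V_s$, and it equals one unless $s'>s-d_1$. Thus
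\[
\EE_s(W_s\mid X_{s+1},X_{s+2},\ldots)\le n+d_1V_s ,
\]
and the conditional Markov inequality gives $\PP_s(W_s>Bn)\le2/B+o(1)$. Combining these bounds with \eqref{eq-key},
\[
\frac1n\sum_{s=1}^n\PP_s(T\le s+d)\le3\alpha^{\epsilon/4}+o(1)\to0 .
\]
Since $d\ge(1-\epsilon)D_n$, this proves (a).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bastian and Kutta(2025)]{twin}
Bastian, P. and Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

\bibitem[Berend and Kontorovich(2013)]{berend}
Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. \textit{Electronic Communications in Probability}, \textbf{18}, no.~3.

\bibitem[Bhattacharyya and Ramdas(2026)]{bhatt}
Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.

\bibitem[Catoni(2012)]{catoni}
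Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, \textbf{48} 1148--1185.

\bibitem[Chen et~al.(2024)]{chen}
Chen, Y.-Z.~J., Zuo, J., Veeravalli, V.~V. and Towsley, D. (2024). Quickest change detection with confusing change. arXiv preprint.

\bibitem[Chu et~al.(1996)]{chu}
Chu, C.-S.~J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. \textit{Econometrica}, \textbf{64} 1045--1065.

\bibitem[Dupuis and Ellis(1997)]{dupuis}
Dupuis, P. and Ellis, R.~S. (1997). \textit{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

\bibitem[Honda and Takemura(2010)]{honda}
Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. In \textit{Conference on Learning Theory}.

\bibitem[Huang and Veeravalli(2025)]{huang}
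Huang, Y.-H. and Veeravalli, V.~V. (2025). Finite-horizon quickest change detection balancing latency with false alarm probability. arXiv:2511.12803.

\bibitem[Kearns and Saul(1998)]{kearns}
Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In \textit{Uncertainty in Artificial Intelligence}.

\bibitem[Lai(1998)]{lai}
Lai, T.~L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \textit{IEEE Transactions on Information Theory}, \textbf{44} 2917--2929.

\bibitem[Larsson et~al.(2025)]{larsson}
Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. \textit{The Annals of Statistics}, \textbf{53}.

\bibitem[Lorden(1971)]{lorden}
Lorden, G. (1971). Procedures for reacting to a change in distribution. \textit{The Annals of Mathematical Statistics}, \textbf{42} 1897--1908.

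\bibitem[Maillard(2019)]{maillard}
Maillard, O.-A. (2019). Sequential change-point detection: Laplace concentration of scan statistics and non-asymptotic delay bounds. In \textit{Algorithmic Learning Theory}, 610--632.

\bibitem[Moen(2025)]{moen}
Moen, P.~A.~J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.

\bibitem[Page(1954)]{page}
Page, E.~S. (1954). Continuous inspection schemes. \textit{Biometrika}, \textbf{41} 100--115.

\bibitem[Ram and Ramdas(2026)]{ram}
Ram, A. and Ramdas, A. (2026). Asymptotically optimal sequential change detection for bounded means. arXiv:2602.05272.

\bibitem[Saha and Ramdas(2026)]{saha}
Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

\bibitem[Shekhar and Ramdas(2023)]{shekhar}
Shekhar, S. and Ramdas, A. (2023). Sequential changepoint detection via backward confidence sequences. In \textit{International Conference on Machine Learning}.

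\bibitem[Shin et~al.(2022)]{shin}
Shin, J., Ramdas, A. and Rinaldo, A. (2022). E-detectors: A nonparametric framework for sequential change detection. arXiv:2203.03532.

\bibitem[Sion(1958)]{sion}
Sion, M. (1958). On general minimax theorems. \textit{Pacific Journal of Mathematics}, \textbf{8} 171--176.

\bibitem[Tang et~al.(2026)]{tang}
Tang, E.~Y.~N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

\bibitem[Tian and Ramdas(2021)]{tian}
Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. \textit{Statistical Methods in Medical Research}, \textbf{30} 976--993.

\bibitem[Verzelen et~al.(2023)]{verzelen}
Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \textit{The Annals of Statistics}, \textbf{51} 1586--1610.

\bibitem[Waudby-Smith and Ramdas(2024)]{wsr}
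Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{86} 1--27.

\bibitem[Yu et~al.(2020)]{yu}
Yu, Y., Madrid Padilla, O.~H., Wang, D. and Rinaldo, A. (2020). A note on online change point detection. arXiv:2006.03283.

\end{thebibliography}

\end{document}
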